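# Axonal competition forces pinwheels in a Hebbian visual cortex with narrow arbors and long-range input correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fumarola, Hein and Miller showed that Hebbian learning can break rotation and translation symmetry with monotone input correlations, provided each thalamic axon conserves its total strength. Their theory is linear, and each of its leading modes is a set of stripes without pinwheels. It therefore leaves open whether learning ends in an orientation map. We prove that it does in the continuum model with bounded synapses, when arbors are sufficiently narrow and input correlations sufficiently long-ranged compared with cortical interactions. For hard or sufficiently steep bounds, on any sufficiently large periodic cortex, *every* stable state has a pinwheel and all orientations in *every* patch of a fixed size. The kernels need not be Gaussian, and no inhibition is required. For smooth bounds and positive-definite kernels, learning reaches a stable state from almost every initial condition. We also determine the ground states near threshold for Gaussian kernels whose correlation length far exceeds the arbor radius $\rho$. There the symmetry-broken phase splits at interaction length $\eta=\sqrt2\,\rho$, into stripes below and, above, a locally square pinwheel crystal with a band-pass spectrum. In both regimes the pinwheel charge comes in units of $360^\circ$, unlike that of measured maps.

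## I. INTRODUCTION

In the primary visual cortex (V1) of carnivores and primates, a patch about a millimeter wide contains cells tuned to every orientation. Preferred orientation changes smoothly except at point singularities, called pinwheels, which occur throughout the area [1]. A theory of development has to explain this completeness as well as the selectivity of single cells.

Correlation-based theories derive selectivity from Hebbian competition between ON- and OFF-center inputs arriving from the thalamus [2]. Their classical form needs input correlations that change sign with distance [2,3], whereas recordings in young ferrets show a monotone decay [4]. Fumarola, Hein and Miller (FHM) [5] resolved this conflict using conservation of the total strength of each axonal arbor, a constraint earlier applied to ocular dominance [6]. For Gaussian kernels they found a "T-phase", in which the fastest-growing modes are oriented and modulated across cortex.

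A single such mode singles out one axis. All orientations appear only in superpositions of modes, and a linear theory cannot say whether a superposition survives saturation. There is reason to doubt it, since in a broad class of models pinwheels form early and then annihilate [7]. FHM also note that their maps are low-pass, while real maps are band-pass. They ask whether nonlinear Hebbian dynamics can repair this and connect to Landau-type theories.

Pinwheels can be stabilized by long-range suppression [1,8], by coupling to ocular dominance [9], or by coupling orientation to position [10–12]. Those results come from simulations, or from analysis of particular planforms, in models that take an orientation field as their variable. Our main result concerns the synapses themselves, far from threshold, and covers all stable states. It shows that the conservation law that makes cells selective also prevents the map from collapsing.

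## II. RESULTS

We follow the difference between ON and OFF strengths, as in [5]. Cortex and thalamus are square tori of side $L$, and all functions are extended periodically to the plane. The arbor radius is $\rho$ and the input correlation length is $\zeta$. The cortical interaction length $\eta$ is the unit of length, and is written out only where this helps.

The arbor from thalamic position $\alpha$ contacts the cortical positions $x=\alpha+\rho w$ with density $A(w)$. Let $u(\alpha,w)$ be the ON-minus-OFF strength per contact. A state is *admissible* if

$$|u|\le1,\qquad \int A(w)\,u(\alpha,w)\,dw=0\quad\text{for all }\alpha. \tag{1}$$

The second condition is axonal competition, for ON and OFF arbors of equal total strength. Write $\langle f\rangle=L^{-2}\int d\alpha\int Af\,dw$, and let $\mathcal H$ be the Hilbert space of real functions with $\langle u^2\rangle<\infty$ that obey this second condition. The Hebbian drive is

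$$H(\alpha,w)=\frac1{\rho^2}\int_{\mathbb R^2}d\beta\;C\Big(\frac{\alpha-\beta}{\zeta}\Big)\int A(w')\,I(\alpha+\rho w-\beta-\rho w')\,u(\beta,w')\,dw'. \tag{2}$$

The operator $Ku=H-\int AH\,dw$ on $\mathcal H$ is, up to normalization, the constrained operator of [5]. We make the following assumptions.

- The arbor $A$ is a bounded, radial, non-increasing probability density with finite second moment.
- The interaction $I$ is a radial Schwartz function with $-\nabla\nabla I(0)=J\,\mathrm{Id}$, $J>0$.
- The correlation $C$ is radial and continuous, with $|C|\le C(0)=1$.

Learning lowers the free energy

$$F(u)=T\langle\Phi(u)\rangle-\tfrac12\langle uKu\rangle,\qquad \Phi(u)=\int_0^u\operatorname{artanh}s\,ds. \tag{3}$$

The case $T=0$ is linear Hebbian learning with a hard bound on each synapse. A temperature $T>0$ softens the bound, and we then use the dynamics

$$\frac{\partial u}{\partial\tau}=-u+\tanh\frac{H-c(\alpha)}{T}, \tag{4}$$

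where $c(\alpha)$ gives the last term zero arbor mean. Linearized at $u=0$, this is the FHM dynamics with a uniform decay.

At $T=0$, a state is *stable* if it is a local minimizer of $F$ among admissible states, in the norm of $\mathcal H$. At $T>0$ we ask only for a fixed point of (4) at which the second variation of $F$ is nonnegative. *Ground states* are global minimizers. They exist and are stable (Appendix A).

The receptive field (RF) of the cell at $x$ is $A(w)u(x-\rho w,w)$. Its response to a grating with wavevector $\nu e_\vartheta/\rho$, and the resulting orientation map, are

$$r(x,\vartheta)=\int A(w)\,u(x-\rho w,w)\,e^{i\nu e_\vartheta\cdot w}dw,\qquad z(x)=\int_0^{2\pi}e^{2i\vartheta}|r(x,\vartheta)|^2\frac{d\vartheta}{2\pi}. \tag{5}$$

The preferred orientation is $\frac12\arg z$. At $T=0$, where $z$ might be discontinuous, we replace it by its average over discs of radius $\rho$.

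The straight ON/OFF edge $\operatorname{sign}(e_\theta\cdot w)$ gives $z=z_0e^{2i\theta}$. We fix any $\nu>0$ for which $z_0>0$. All small $\nu$ qualify, because the edge has $r=i\nu\cos(\vartheta-\theta)\int A|w_1|\,dw+O(\nu^2)$.

Finally, define the dipole of each arbor and an associated potential:

$$p(\alpha)=\int A(w)\,w\,u(\alpha,w)\,dw,\qquad \varphi(x)=-\int\nabla I(x-\beta)\cdot p(\beta)\,d\beta. \tag{6}$$

To leading order in $\rho$, the function $\rho\varphi$ is the cortical response to a uniform light increment. Its $C^3$ norm is bounded by a constant $B$ that depends only on $A$ and $I$.

**Theorem 1 (every stable state is a complete map).** *There are constants $R,M,c_0>0$, depending only on $A$ and $I$, with the following property. For each $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(\delta,A,I,C,\nu)>0$ such that, whenever*

$$\rho\le\varepsilon,\qquad \zeta\ge1/\varepsilon,\qquad L\ge1/\varepsilon,\qquad 0\le T\le\varepsilon,$$

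*every stable state satisfies (a)–(c).*

*(a) Selectivity. The set $\{|\nabla\varphi|<\delta\}$ has area at most $M\delta$ in every unit disc. Almost every cell outside this set is an edge detector:*

$$\int A(w)\,\big|u(x-\rho w,w)-\operatorname{sign}(w\cdot\nabla\varphi(x))\big|\,dw\le\delta .$$

*Everywhere outside this set, $|z/z_0-e^{2i\arg\nabla\varphi}|\le\delta/4$.*

*(b) Pinwheels. Every disc of radius $R$ contains a simple closed curve on which $z\ne0$ and along which the preferred orientation turns by $360^\circ$. In particular, $z$ vanishes somewhere inside the curve.*

*(c) Coverage. In every disc of radius $R$, every interval of orientations of length $\sigma\in[\delta,\pi]$ is preferred on an area of at least $c_0\sigma$.*

The radius $R$ does not depend on $L$, so iso-orientation domains cannot coarsen beyond a fixed size and remain stable.

The mechanism is as follows. Conservation forces every arbor to contain a border between its ON and OFF territories. The force holding that border in place is proportional to $|\nabla\varphi|$, while the gain from moving neighboring borders together does not depend on $\varphi$. Stability therefore bounds the local integral of $1/|\nabla\varphi|$ (Appendices B and C). This integral diverges along the crest of a stripe but converges at a nondegenerate summit. Crests must break into summits, and $\nabla\varphi$ makes a full turn around each (Appendix D).

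**Theorem 2 (learning reaches a stable state).** *Let $T>0$, and let $I$ and $C$ be positive-definite functions. Then every solution of (4) in $\mathcal H$ converges. The limit is stable for almost every initial condition, with respect to any nondegenerate Gaussian measure on $\mathcal H$.*

Under the hypotheses of both theorems, learning from Gaussian random weights almost surely ends in a complete map. This includes the monotone, purely excitatory Gaussian kernels of [5].

Theorem 1 does not say how narrow the arbors must be, or how the pinwheels are arranged. Near threshold we can answer both questions for ground states. Take $A=I=e^{-|\cdot|^2/2}/2\pi$ and $C=e^{-|\cdot|^2/2}$. For $\zeta\gg\rho$, FHM locate the T-phase at $\eta<\sqrt2\,\zeta$. Let $T_c$ be the top of the spectrum of $K$ on the infinite plane.

We say that a sequence of maps *locally approaches* $z_*$ if the following holds for every window radius and every tolerance. The fraction of window positions in which the map is uniformly within that tolerance of a rotated and translated copy of $z_*$ tends to one. A rotation by $\theta$ also multiplies $z_*$ by $e^{2i\theta}$, and the copy may depend on the window.

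**Theorem 3 (stripes and pinwheel crystals).** *For these Gaussian kernels and each $\gamma\in(0,1)$ there is $\zeta_0$ with the following property. Fix parameters such that*

$$\zeta\ge\zeta_0\rho,\qquad \gamma\rho\le\eta\le(1-\gamma)\sqrt2\,\zeta,\qquad \Big|\frac{\eta}{\sqrt2\,\rho}-1\Big|\ge\gamma .$$

*Then $T_c$ is attained at a single wavenumber $k>0$. Take any sequence of ground states with $\epsilon=T_c/T-1\to0^+$ and $\epsilon L^2\to\infty$.*

*(a) If $\eta>\sqrt2\,\rho$, there are $a_1,a_2>0$ such that $z/\epsilon$ locally approaches*

$$z_\square(x)=a_1(\sin^2kx_1-\sin^2kx_2)+2ia_2\sin kx_1\sin kx_2 . \tag{7}$$

*The distribution of the power of $z$ over wavenumber converges weakly to two lines, at $\sqrt2\,k$ and $2k$, with weights in the ratio $4a_2^2:a_1^2$. No power remains below $\sqrt2\,k$.*

*(b) If $\eta<\sqrt2\,\rho$, then $z/\epsilon$ locally approaches a real function of $x_1$ alone. This limit represents at most two perpendicular orientations and has no pinwheels.*

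The zeros of (7) form a square lattice of spacing $\pi/k$, with charges $\pm360^\circ$ in a checkerboard. Theorem 3 is proved in the Supplemental Material, without assuming any lattice or any finite set of modes. Table I collects the results.

**Table I. Outcomes of saturated learning.**

| Saturation | Kernels and lengths | States covered | Outcome |
|---|---|---|---|
| hard or steep | general, $\rho\ll\eta\ll\zeta$ | all stable states | pinwheels and all orientations in every patch |
| near threshold | Gaussian, $\zeta\gg\rho$, $\sqrt2\rho<\eta<\sqrt2\zeta$ | ground states | locally square, band-pass pinwheel crystal |
| near threshold | Gaussian, $\zeta\gg\rho$, $\eta<\sqrt2\rho$ | ground states | locally stripes |

## III. DISCUSSION

In the regime of Theorem 1, axonal competition and synaptic bounds suffice for a complete and permanent orientation map. Competition is essential. If it is dropped and $I,C\ge0$, the unoriented state $u\equiv1$ is a ground state at $T=0$.

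Breaking both symmetries is not enough, however. Theorem 3(b) exhibits a part of the T-phase whose ground states near threshold are locally stripes.

Theorem 3(a) shows that a low-pass spectrum is not intrinsic to the model. In the narrow-arbor limit, an isotropic Gaussian superposition of leading modes gives $z\propto(\partial_1\varphi+i\partial_2\varphi)^2$. By Wick's formula its autocorrelation is a positive multiple of the squared Bessel function $J_0(k|x|)^2$, so its spectrum peaks at zero. In the ground state, saturation leaves only two perpendicular modes of equal strength, and their zero-frequency contributions cancel. No complex cells are involved.

Theorem 1 also yields two predictions. First, preferred edges run along contours of the luminance response $\varphi$. This can be compared with the observed dependence of orientation on the layout of ON and OFF inputs [13]. Second, orientation turns by a multiple of $360^\circ$ along any closed curve that avoids the small set $\{|\nabla\varphi|<\delta\}$, as in the centric scheme of Braitenberg and Braitenberg [14]. Measured maps have well-separated $180^\circ$ pinwheels and are not square [1]. The narrow-arbor limit therefore accounts for the completeness of a map but not for its observed layout.

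Several questions remain open. The constants $R$ and $\varepsilon$ are not explicit. The layout at intermediate temperatures is not determined, and convergence of the dynamics is proved only for $T>0$. A network with few synapses may have additional states pinned by discreteness. As in [5], the sum of ON and OFF strengths is not modeled.

## IV. CREDITS

The linear model and its narrow-arbor spectrum are due to FHM [5]. That a quartic energy of a gradient field favors squares is known from amplitude equations for convection between poorly conducting plates [15]. The same coupling appears in [16].

The geometric fact behind Lemma 6 is the one in Zygmund's $L^4$ inequality [17]. Passing from minimizers to stationary random fields follows the approach of Sandier and Serfaty [18]. Appendix E combines the Łojasiewicz–Simon method [19] with the usual invariant-manifold argument for avoiding saddles [20].

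## APPENDIX

### A. Model setup

On a fixed torus $K$ has a bounded symmetric kernel, so it is compact and self-adjoint. The admissible set is convex and weakly compact, and $F$ is weakly lower semicontinuous. Ground states therefore exist.

By convexity of $\Phi$, a local minimizer $u$ minimizes $T\langle\Phi(u')\rangle-\langle Hu'\rangle$ over admissible $u'$, with $H$ held fixed. This problem separates over arbors. For almost every $\alpha$ it gives

$$u=\tanh\frac{H-c(\alpha)}T\quad(T>0),\qquad u=\operatorname{sign}(H-c(\alpha))\ \text{ where }H\ne c(\alpha)\quad(T=0). \tag{A1}$$

At $T=0$, $c(\alpha)$ is a median of $H(\alpha,\cdot)$. At $T>0$, $u$ is bounded away from $\pm1$, so the second variation at a local minimizer is nonnegative. Thus ground states are stable, and all stable states satisfy (A1).

**Lemma 1.** *There is $\kappa>0$, tending to zero as $\rho\to0$ and $\zeta\to\infty$, such that every admissible state on every torus satisfies*

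$$|\nabla_wH(\alpha,w)-\nabla\varphi(\alpha)|\le\kappa\,(1+|w|). \tag{A2}$$

*Proof.* Put $y=\alpha-\beta$ and differentiate (2). By (1) we may subtract $\nabla I(y+\rho w)$ from the differentiated kernel. This gives

$$\nabla_wH=-\int d\beta\,C(y/\zeta)\int dw'A(w')u(\beta,w')\int_0^1\nabla\nabla I(y+\rho w-s\rho w')\,w'\,ds .$$

Replacing the argument of $\nabla\nabla I$ by $y$ changes this by at most $\rho\|\nabla^3I\|_1\int A(w')|w'|(|w|+|w'|)\,dw'$. Replacing $C$ by $1$ then changes it by at most a constant times $\int|1-C(y/\zeta)|\,|\nabla\nabla I(y)|\,dy$, which tends to zero. What remains is $\nabla\varphi(\alpha)$. ∎

### B. Rearranging a single arbor

Fix a centered disc $D$, of diameter $d$, with $\int_DA\ge9/10$ and $A\ge A_0>0$ on $D$. For a stable state and a fixed $\alpha$, put $f=H(\alpha,\cdot)-c(\alpha)$. By (A2), $f$ is Lipschitz on $D$ with constant

$$\Lambda(\alpha)=|\nabla\varphi(\alpha)|+\kappa(1+d).$$

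Define the *cost* of a change $v(w)$ of this arbor as

$$-\int Afv\,dw\quad(T=0),\qquad \frac T2\int\frac{Av^2}{1-u^2}\,dw\quad(T>0).$$

The next lemma assumes nothing about the shape of the ON and OFF territories.

**Lemma 2.** *There are $t_0,B_1>0$, depending only on $A$, with the following property. For almost every $\alpha$ there is an index $i\in\{1,2\}$ such that, for each $0<m\le A_0t_0^2/2$, some $v$ supported in $D$ satisfies*

$$\int Av=0,\qquad\int A|v|=2m,\qquad\int Aw_iv\ge t_0m,\qquad\text{cost}\le B_1(\Lambda+T)\,m^2 .$$

*At $T=0$ it also satisfies $|u+v|\le1$. The choice is measurable in $\alpha$.*

*Proof.* Let $U_+=D\cap\{u\le\frac12\}$ and $U_-=D\cap\{u\ge-\frac12\}$. These are the contacts with room to grow and room to shrink, and together they cover $D$. By (1), each of $\{u\le\frac12\}$ and $\{u\ge-\frac12\}$ has $A$-mass at least $1/3$. Hence $U_+$ and $U_-$ each have area at least $\mu_0=1/(5\|A\|_\infty)$. Set $t_0=\mu_0^2/(32d^3)$.

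*Step 1: many chords meet both sets.* Consider the chords of $D$ parallel to the coordinate axes. Call a chord *mixed* if it meets both $U_+$ and $U_-$ in length at least $t_0$. Let $n_i$ be the measure of the set of values of $w_i$ for which the chord $\{w_i=\text{const}\}$ is mixed.

Call a point of $U_\pm$ *exceptional* if one of its two chords meets that same set in length less than $t_0$. The exceptional points have area at most $4t_0d$.

Take $w\in U_+$ and $w'\in U_-$. The corners $(w_1,w_2')$ and $(w_1',w_2)$ have squared norms summing to $|w|^2+|w'|^2$, so at least one lies in $D$. Suppose that this corner, $w$ and $w'$ are not exceptional, and that neither $w$ nor $w'$ lies on a mixed chord. The chord through $w$ and the corner then meets $U_-$ in length less than $t_0$, so the corner is not in $U_-$. In the same way it is not in $U_+$, which is impossible.

Every pair in $U_+\times U_-$ therefore violates one of these suppositions. Measuring the pairs that do so gives

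$$\mu_0^2\le4\,(4t_0d)\,d^2+2d^3(n_1+n_2).$$

Hence $n_1+n_2\ge8t_0$. Let $i$ be the first index with $n_i\ge4t_0$. Among these mixed chords, take the families of measure $t_0$ with the highest and with the lowest $w_i$. The two families are at least $t_0$ apart.

We will choose $S_+$ inside the high family and $S_-$ inside the low family, and set

$$v=m\left(\frac{1_{S_+}}{\int_{S_+}A}-\frac{1_{S_-}}{\int_{S_-}A}\right).$$

The first three properties then hold automatically.

*Step 2: $T=0$.* Put $t=2m/(A_0t_0)\le t_0$. Let $S_\pm$ be the part of its family that lies in $U_\pm\cap\{|f|\le\Lambda t\}$.

By (A1), $f\ge0$ on $U_-$ and $f\le0$ on $U_+$. On a mixed chord, either $f\le\Lambda t$ throughout $U_-$, or $f$ climbs from a value $\le0$ to one above $\Lambda t$. In the second case $0<f\le\Lambda t$ over a length of at least $t$, and $u=1$ there. Either way, $S_-$ has length at least $t$ on each of its chords. The same holds for $S_+$.

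Thus $\int_{S_\pm}A\ge A_0t_0t=2m$. It follows that $|v|\le\frac12$, and so $|u+v|\le1$. The cost is at most $2m\Lambda t=4\Lambda m^2/(A_0t_0)$.

*Step 3: $T>0$.* Let $S_\pm$ be the part of its family where $|f|\le2T$. Now $f>-T$ on $U_-$ and $f<T$ on $U_+$. On a mixed chord, either $f\le2T$ throughout $U_-$, or $f$ climbs from $T$ to $2T$. So $|f|\le2T$ over a length of at least $\min(t_0,T/\Lambda)$. On that set $1/(1-u^2)\le\cosh^22$, and the cost is at most

$$\frac{\cosh^22}{A_0t_0}\,\max(T/t_0,\Lambda)\,m^2 .$$

All the sets used are defined by explicit inequalities, so they are jointly measurable in $(\alpha,w)$. ∎

### C. The stability inequality

**Lemma 3.** *There is $M_0=M_0(A,I)$ such that, if $\rho$, $1/\zeta$ and $1/L$ are small enough, every stable state at every $T\ge0$ satisfies*

$$\int_{|\alpha-y|<1}\frac{d\alpha}{|\nabla\varphi(\alpha)|+\kappa'}\le M_0\quad\text{for all }y,\qquad\kappa'=\kappa(1+d)+T. \tag{A3}$$

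*Proof.* Take any disc of a small radius $\ell$, to be fixed below. Let $E_i$ be the part of the disc where Lemma 2 selects the index $i$. On $E_i$ apply that lemma with

$$m(\alpha)=\frac{h}{\Lambda(\alpha)+T},$$

where $h>0$ is small. Set $v=0$ elsewhere on the torus. Write $\dot p(\alpha)=\int Awv\,dw$ and $X=\int_{E_i}(\Lambda+T)^{-1}d\alpha$.

Since $v$ has zero mean on each arbor, we may replace the kernel $\rho^{-2}I(\alpha-\beta+\rho w-\rho w')$ in $\langle vKv\rangle$ by its double difference in $w$ and $w'$, which is

$$-\int_0^1\!\!\int_0^1w\cdot\nabla\nabla I(\alpha-\beta+s\rho w-s'\rho w')\,w'\,ds\,ds' .$$

For $\alpha,\beta$ in the disc and $w,w'\in D$, this expression times $C((\alpha-\beta)/\zeta)$ is uniformly close to $J\,w\cdot w'$ when $\ell$, $\rho$ and $1/\zeta$ are small. Its sum over the other periodic images of the disc is uniformly small when $L$ is large. We can therefore fix $\ell=\ell(A,I)$ so that

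$$L^2\langle vKv\rangle\ge J\Big|\int\dot p\,d\alpha\Big|^2-\frac{Jt_0^2}2\Big(\int m\,d\alpha\Big)^2\ge\frac{Jt_0^2}2\,h^2X^2 .$$

The last step uses $\dot p_i\ge t_0m$. The cost, integrated over $\alpha$, is at most $B_1h^2X$.

Now consider the integrated cost minus $\frac12L^2\langle vKv\rangle$. At $T=0$ it equals $L^2[F(u+v)-F(u)]$, where $u+v$ is admissible and $v\to0$ in $\mathcal H$ as $h\to0$. At $T>0$ it equals $L^2/2$ times the second variation of $F$ along $v$. In both cases stability makes it nonnegative for small $h$, so

$$X\le\frac{4B_1}{Jt_0^2}.$$

Add the bounds for $i=1,2$, and cover the unit disc by finitely many discs of radius $\ell$. ∎

### D. From stability to pinwheels

**Lemma 4.** *Given $B$ and $M_0$, there are $R,\delta_0,\kappa_0>0$ with the following property. Suppose $\|\varphi\|_{C^3(\mathbb R^2)}\le B$ and (A3) holds with $\kappa'\le\kappa_0$. Then every disc of radius $R$ contains a simple closed curve on which $|\nabla\varphi|\ge\delta_0$ and $\nabla\varphi$ has winding number one.*

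*Proof.* Otherwise there are counterexamples $\varphi_n$ with $R=n$ and $\delta_0=\kappa_0=1/n$. Center the offending discs at the origin. A subsequence converges in $C^2_{\rm loc}$ to a bounded function $\varphi_\infty$.

Choose $y_j$ with $\varphi_\infty(y_j)\to\sup\varphi_\infty$. A subsequence of the translates $\varphi_\infty(y_j+\cdot)$ converges to a function $\varphi_*$ that attains its global maximum at $0$. By a diagonal choice, $\varphi_*$ is also the $C^2_{\rm loc}$ limit of $\varphi_{n_j}(y_j+\cdot)$, with $n_j\to\infty$ and $|y_j|\le n_j/2$. Fatou's lemma gives

$$\int_{|x|<1}\frac{dx}{|\nabla\varphi_*|}\le M_0 .$$

Hence $1/|\nabla\varphi_*|$ is integrable along some circle $|x|=s$ with $0<s<1$. Since $\nabla\varphi_*$ is Lipschitz, it has no zero on that circle. In particular, the maximum of $\varphi_*$ over the circle is smaller than $\varphi_*(0)$.

By Sard's theorem there is a regular value strictly between these two numbers. Its level set inside the circle is a nonempty compact one-manifold, so it contains a simple closed curve. On this curve $\nabla\varphi_*$ is a nonvanishing normal field, which has winding number one. By $C^1$ convergence the translated curve works for $\varphi_{n_j}$ when $j$ is large, a contradiction. ∎

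*Proof of Theorem 1.* Take $\varepsilon$ so small that Lemma 3 applies with $\kappa'\le\min(\delta,\kappa_0)$.

(a) Inequality (A3) gives the area bound with $M=2M_0$. By (A2),

$$H(\alpha,w)-c(\alpha)=w\cdot\nabla\varphi(\alpha)-\tilde c(\alpha)+O\big(\kappa(1+|w|)^2\big),\qquad\tilde c=c-H(\cdot,0).$$

On $\{|\nabla\varphi|\ge\delta/2\}$ we have $\tilde c\to0$ as $\varepsilon\to0$, uniformly over arbors and states. If not, (A1) would give a sequence of arbors converging almost everywhere to $\operatorname{sign}(w\cdot g-c_*)$, with $g\ne0$ and $0<|c_*|\le\infty$. This function has nonzero mean, because $A$ is radial and positive near the origin. That contradicts (1).

Now let $|\nabla\varphi(x)|\ge\delta$ and put $\alpha=x-\rho w$, so that $|\nabla\varphi(\alpha)-\nabla\varphi(x)|\le B\rho|w|$. By (A1), $u(x-\rho w,w)-\operatorname{sign}(w\cdot\nabla\varphi(x))\to0$ uniformly for $w$ bounded and bounded away from the line $w\cdot\nabla\varphi(x)=0$. The remaining $w$ have arbitrarily small $A$-mass, which proves the bound on the RF.

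By (5), a change of size $s$ in $L^1(A\,dw)$ changes $z$ by at most $2s$. This gives the bound on $z$ after decreasing $\varepsilon$. The local averaging at $T=0$ does no harm, since $\nabla\varphi$ is Lipschitz.

(b) Decrease $\varepsilon$ so that (a) also holds with $\min(\delta,\delta_0/2)$ in place of $\delta$. On the curve of Lemma 4, $z/z_0$ stays within $1/4$ of $e^{2i\arg\nabla\varphi}$. So $z$ has winding number two.

(c) Since $\nabla\varphi$ has degree one on that curve, it takes every value of modulus less than $\delta_0$ inside it. Consider the values with modulus in $(\delta_0/2,\delta_0)$ and argument in the middle half of the given interval. They form a set of area $3\delta_0^2\sigma/16$. The map $\nabla\varphi$ is $B$-Lipschitz, so their preimage inside the curve has area at least $3\delta_0^2\sigma/(16B^2)$. On this preimage the preferred orientation is within $\delta/4\le\sigma/4$ of $\arg\nabla\varphi$, modulo $\pi$, and so lies in the interval. ∎

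### E. Long-term dynamics

We use two published results.

1. Let $\mathcal E$ be a real-analytic function on a Hilbert space whose Hessian is everywhere the identity plus a compact operator. Then every precompact forward orbit of $\dot y=-\nabla\mathcal E(y)$ converges [19].
2. Suppose that, at a fixed point of a smooth diffeomorphism of a Hilbert space, the spectrum of the derivative outside the closed unit disc is a nonempty finite set of eigenvalues of finite multiplicity. Then the points whose forward orbits remain in a suitable neighborhood lie on a $C^1$ submanifold of positive finite codimension [20].

*Proof of Theorem 2.* Positive definiteness of $I$ and $C$ gives $K\ge0$. The kernel of $K$ is bounded, so $\|K^{1/2}f\|^2=\langle fKf\rangle\le\text{const}\,\langle|f|\rangle^2$. By duality, $K^{1/2}$ maps $\mathcal H$ boundedly into $L^\infty$.

The threshold $c$ in (4) is an analytic function of $H\in L^\infty$, by the implicit function theorem. So is

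$$\Psi(H)=T\Big\langle\log\cosh\frac{H-c}T\Big\rangle .$$

The gradient of $\Psi$ is the last term of (4). Its Hessian $\chi$ obeys $0\le\chi\le1/T$. Hence (4) has a smooth, globally Lipschitz right side, and it generates a flow of diffeomorphisms of $\mathcal H$.

The variable $y=K^{1/2}u$ follows the gradient flow of

$$\mathcal E(y)=\tfrac12\|y\|^2-\Psi(K^{1/2}y),$$

whose Hessian is $1-K^{1/2}\chi K^{1/2}$. The orbit is precompact, because $y(\tau)-e^{-\tau}y(0)$ stays in the image of the unit ball under $K^{1/2}$. By result 1, $y$ converges. Then $Ku=K^{1/2}y$ converges, and by (4) $u$ converges to a fixed point.

At a fixed point, the second variation of $F$ on $\mathcal H$ is $\chi^{-1}-K$, and the linearization of (4) is $\chi K-1$. The latter is similar to $\chi^{1/2}K\chi^{1/2}-1$. If the fixed point is not stable, this operator has a finite, nonzero number of positive eigenvalues. Result 2 then applies to the time-one map.

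Since $\mathcal H$ is separable, countably many of the resulting neighborhoods cover all fixed points that are not stable. Pulling back by the integer-time maps, the initial conditions attracted to such points lie in a countable union of $C^1$ hypersurfaces. Each hypersurface is locally a graph along some direction in the dense Cameron–Martin space of the Gaussian measure. By Fubini's theorem it has measure zero. ∎

## SUPPLEMENTAL MATERIAL

We prove Theorem 3. The kernels are now Gaussian, $\eta=1$, and $b=1/\zeta$.

### S-I. The leading modes

Insert $u=e^{i\omega\cdot\alpha}\psi(w)$ in (2) and write $I$ as a Fourier integral. Then $K$ acts on zero-mean functions $\psi\in L^2(A\,dw)$ as

$$K_\omega=\mathbb E\big[e^{-|\xi|^2/2}\,|g_\xi\rangle\langle g_\xi|\big],\qquad g_\xi(w)=\frac{e^{i\rho\xi\cdot w}-e^{-\rho^2|\xi|^2/2}}{\rho}, \tag{S1}$$

where $\xi$ is Gaussian with mean $\omega$ and covariance $b^2\,\mathrm{Id}$. This operator is smooth in $(\omega,\rho,b)$ up to $b=0$, and up to $\rho=0$, where $g_\xi=i\xi\cdot w$. Since $\|g_\xi\|\le|\xi|$, its norm tends to zero as $|\omega|\to\infty$, uniformly for bounded $b$. Both parameter axes are solvable.

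*The axis $b=0$, $\rho>0$.* Here $K_\omega$ has rank one, with eigenvalue $e^{-|\omega|^2/2}(1-e^{-\rho^2|\omega|^2})/\rho^2$. This has a unique, nondegenerate maximum in $|\omega|$, at a value $k$. At $\omega=ke_1$ we have

$$q^2:=e^{-\rho^2k^2}=\frac1{1+2\rho^2},\qquad\psi=\frac{e^{i\rho kw_1}-q}{\sqrt{1-q^2}} . \tag{S2}$$

*The axis $\rho=0$.* Here $K_\omega$ acts on linear functions. Put $t=|\omega|^2/(1+b^2)$. Up to a common constant, the longitudinal eigenvalue is $e^{-t/2}(b^2+t)$ and the transverse one is $e^{-t/2}b^2$. For $b<\sqrt2$ the maximum is simple, unique and nondegenerate, at $t=2-b^2$, with $\psi=iw_1$. We set $q=1$ on this axis.

The hypotheses of Theorem 3 say that $\rho\le1/\gamma$, $b\le(1-\gamma)\sqrt2$ and $\rho b\le1/\zeta_0$. So $(\rho,b)$ lies within $\zeta_0^{-1/2}$ of a compact subset $\Gamma$ of the two axes, on which $b<\sqrt2$ and $q^2\ne1/2$.

For large $\zeta_0$, perturbation theory of a simple eigenvalue shows that the top eigenvalue $T_c$ is still simple and attained at a single $k>0$. Its normalized eigenfunction $\psi$ at $\omega=ke_1$ varies continuously with the parameters. By the symmetries of (S1) and continuity, we may take $\psi$ even in $w_2$, with $\psi(-w)=\overline{\psi(w)}$.

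The identity $\psi=K_\omega\psi/T_c$ shows that $\psi$ is bounded when $\rho>0$. It also shows that $\psi$ and its first two $w$-derivatives are continuous in $(\rho,b)$ and uniformly $O(1+|w|)$.

### S-II. The Landau energy

Let $\psi_\theta$ be $\psi$ rotated by $\theta$. For a positive measure $\mu$ on directions modulo $\pi$, define

$$G(\theta)=\int A\,|\psi|^2|\psi_\theta|^2dw,\qquad Q(\mu)=3\iint G(\theta-\theta')\,d\mu\,d\mu-\frac32G(0)\sum_\theta\mu\{\theta\}^2 .$$

The function $G$ is even and $\pi$-periodic, and it depends continuously on $(\rho,b)$ in $C^2$. On $\Gamma$, Gaussian integration gives

$$G(\theta)=1+2q^2\,\frac{\cosh(\rho^2k^2\cos\theta)-1}{\cosh(\rho^2k^2)-1}, \tag{S3}$$

read as $1+2\cos^2\theta$ at $\rho=0$.

The sum over atoms is the $\mu\otimes\mu$ measure of the diagonal, so $Q$ is weakly lower semicontinuous. It therefore attains a minimum $Q_*>0$ over probability measures.

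**Lemma 5.** *For large $\zeta_0$, the minimizers are single atoms if $\rho^2>1/2$. They are pairs of perpendicular atoms of equal mass if $\rho^2<1/2$.*

*Proof.* The kernel of $Q$ is $3G$ off the diagonal and $\frac32G(0)$ on it. Suppose $2G(\theta-\theta')>G(0)$ for all $\theta,\theta'$ in a set $S$ of positive mass. Move all the mass in $S$ to one point, drawn at random from the normalized restriction of $\mu$ to $S$. On average this preserves the interaction with the complement of $S$. It strictly lowers the interaction within $S$, unless the restriction was already a single atom.

Applied to short arcs, this shows that a minimizer has finite support. Applied to pairs of points, it shows that any two of its atoms satisfy

$$2G(\theta-\theta')\le G(0). \tag{S4}$$

On $\Gamma$, $G$ decreases strictly from $G(0)=1+2q^2$ to a nondegenerate minimum $G(\pi/2)=1$. If $\rho^2>1/2$, then $q^2<1/2$ by (S2). Condition (S4) is then impossible on and near $\Gamma$, so there is one atom.

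Let $\rho^2<1/2$. Two atoms of masses $s$ and $1-s$ at angle $\theta$ give

$$Q=\tfrac32G(0)-3s(1-s)\,[G(0)-2G(\theta)] .$$

Near $\Gamma$, the minimum of $G$ stays exactly at $\pi/2$, by nondegeneracy and the symmetry $\theta\mapsto\pi-\theta$. The best pair therefore has $s=\frac12$ and $\theta=\pi/2$. It lies below the one-atom value $\frac32G(0)$ by a uniform margin.

It remains to exclude three or more atoms. On $\Gamma$, (S3) gives

$$2G(\pi/3)-G(0)=1-\frac{2q^2(1+q^2)}{(1+q)^2}\ge0 .$$

By (S4), as $(\rho,b)$ approaches $\Gamma$ the atoms of a minimizer are at least $\pi/3-o(1)$ apart. So there are at most three, and three must be spaced by $\pi/3+o(1)$. In that case $Q\ge\frac32G(0)-o(1)$, which is not minimal. ∎

### S-III. Fourth moments of waves with one wavelength

**Lemma 6.** *Let $f$ be a real, stationary, ergodic, mean-square continuous random field on $\mathbb R^2$ with $\mathbb Ef^4<\infty$. Suppose its spectral measure is carried by the circle $|\omega|=k$, and let $\sigma$ be the induced measure on directions modulo $\pi$, with total mass $|\sigma|$. Then*

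$$\mathbb Ef^4\ge3|\sigma|^2-\frac32\sum_\theta\sigma\{\theta\}^2 .$$

*Proof.* For a measure-preserving flow, the projection onto positive frequencies is bounded on $L^s$ for $1<s<\infty$, with a bound depending only on $s$. This is M. Riesz's theorem combined with transference [21]. Composing two such projections shows that spectral projections onto open convex sectors are uniformly bounded on $L^s$.

Cut the frequency plane into sectors $S_{\pm1},\dots,S_{\pm n}$, with $S_{-j}=-S_j$, along lines that are not atoms of $\sigma$. Projections onto slightly narrower open sectors converge strongly in $L^2$ to those onto the $S_j$. For bounded random variables they also converge in $L^4$, by interpolation with $L^8$. By density they converge strongly on all of $L^4$.

We may therefore compute as if $f=\sum_jf_j$, where $f_{-j}=\bar f_j\in L^4$ and the spectra of the $f_j$ lie in disjoint closed arcs.

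The spectrum of $f_if_j$ lies in the sum of the two arcs. A nonzero vector is the sum of at most one unordered pair of points of the circle. By ergodicity, the component of a product at frequency zero is its mean. So products belonging to different unordered pairs are uncorrelated.

Put $\sigma_j=2\,\mathbb E|f_j|^2$. For $i\ne\pm j$ we obtain $\mathbb E|f_i|^2|f_j|^2=\sigma_i\sigma_j/4$. Expanding $\mathbb E(f^2)^2$, with the sums below running over positive indices, gives

$$\mathbb Ef^4=6\sum_j\mathbb E|f_j|^4+3\sum_{i\ne j}\sigma_i\sigma_j\ge3\Big(\sum_j\sigma_j\Big)^2-\frac32\sum_j\sigma_j^2 .$$

As the sectors are refined, $\sum_j\sigma_j^2\to\sum_\theta\sigma\{\theta\}^2$. ∎

### S-IV. The large-cortex limit

Write $u=\sqrt{3\epsilon}\,v$. Since $\Phi(u)\ge u^2/2+u^4/12$,

$$\frac{F}{3T\epsilon^2}\ge\frac{\langle v(T_c-K)v\rangle}{2T\epsilon}-\frac{\langle v^2\rangle}2+\frac{\langle v^4\rangle}4 , \tag{S5}$$

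with equality up to $O(\epsilon)$ for bounded $v$.

*Upper bound.* Let $\sum_j\mu_j\delta_{\theta_j}$ be a minimizer from Lemma 5, scaled to total mass $1/Q_*$. For arbitrary phases $\phi_j$, set

$$V(\alpha,w)=\sum_j\sqrt{2\mu_j}\;\mathrm{Re}\big[e^{i(ke_{\theta_j}\cdot\alpha+\phi_j)}\psi_{\theta_j}(w)\big]. \tag{S6}$$

Move each wavevector by $O(1/L)$ onto the dual lattice of the torus. Direct averaging gives $\langle V^2\rangle=\langle V^4\rangle=1/Q_*$. The first term on the right of (S5) is $O(1/(\epsilon L^2))$, because $\omega\mapsto\langle\psi_{\theta_j}|K_\omega|\psi_{\theta_j}\rangle$ is smooth and maximal at $ke_{\theta_j}$. Ground states $v_n$ therefore satisfy

$$\limsup\frac F{3T\epsilon^2}\le-\frac1{4Q_*}. \tag{S7}$$

By (S5), $\langle v_n^4\rangle$ is bounded and $\langle v_n(T_c-K)v_n\rangle\to0$. Since $0\le K\le T_c$, also $\langle(T_cv_n-Kv_n)^2\rangle\to0$.

*Compactness.* Let $W(x)\propto(1+|x|)^{-3}$ be a probability density on the plane, and set

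$$\|v\|_s^s=\iint W(\alpha+\rho w)A(w)|v|^s\,d\alpha\,dw .$$

Translate $v_n$ by a uniformly random point of the torus. The result $\tilde v_n$ is a stationary random field with $\mathbb E\|\tilde v_n\|_s^s=\langle|v_n|^s\rangle$. The Cauchy–Schwarz inequality applied to (2) gives

$$|Kv|+|\nabla_{\alpha,w}Kv|\le\text{const}\,(1+|\alpha|)^{3/2}\|v\|_2 . \tag{S8}$$

On each compact set of $(\alpha,w)$, the fields $K\tilde v_n/T_c$ are therefore tight by the Arzelà–Ascoli theorem. They differ from $\tilde v_n$ by a term that vanishes in mean square. Outside a large compact set, $\tilde v_n$ is uniformly small in mean square, by the fourth-moment bound.

Hence a subsequence converges in law, for the norm $\|\cdot\|_2$, to a stationary field $V$. It satisfies

$$KV=T_cV,\qquad\mathbb E\|V\|_2^2=\lim\langle v_n^2\rangle,\qquad\mathbb E\|V\|_4^4\le\liminf\langle v_n^4\rangle .$$

*Lower bound.* Consider an ergodic component of $V$, viewed as a process in $\alpha$ with values in $L^2(A\,dw)$. The equation $KV=T_cV$ forces its operator-valued spectral measure to lie on $|\omega|=k$ and to have the form $|\psi_\theta\rangle\langle\psi_\theta|\,\mu(d\theta)$. So, for almost every $w$, the scalar field $V(\cdot,w)$ has spectral measure $|\psi_\theta(w)|^2\mu(d\theta)$.

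Apply Lemma 6 and integrate against $A(w)\,dw$. In this component,

$$-\tfrac12\mathbb E\|V\|_2^2+\tfrac14\mathbb E\|V\|_4^4\ge-\tfrac12|\mu|+\tfrac14Q(\mu)\ge-\frac1{4Q_*}.$$

By (S5) and (S7), equality holds in almost every component, and $\langle v_n^4\rangle\to\mathbb E\|V\|_4^4$.

Thus $Q_*\mu$ is a minimizer from Lemma 5, and $V$ is a sum of one or two plane waves. The moduli of their amplitudes are translation invariant, hence constant in each component. So $V$ almost surely has the form (S6).

By Skorokhod's theorem we may assume that $\|\tilde v_n-V\|_2\to0$ almost surely. Convergence in measure and convergence of the $L^4$ norms then give

$$\mathbb E\|\tilde v_n-V\|_4^4\to0. \tag{S9}$$

### S-V. The orientation maps

*Convergence.* Write $z[v]$ for the map (5) of $v$, so that $z[u]=3\epsilon\,z[v]$. By (S9) and Hölder's inequality,

$$\mathbb E\int W\,\big|z[\tilde v_n]-z[V]\big|^2dx\to0 .$$

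The autocorrelation functions therefore converge pointwise. By Lévy's continuity theorem the power spectra converge weakly.

Write (A1) with $Ku$ in place of $H$, which only shifts $c$. Differentiating the constraint shows that $\nabla c(\alpha)$ is a weighted average over $w$ of $\nabla_\alpha Ku$. Hence

$$|\nabla_\alpha v_n|\le\frac2T\sup_w|\nabla_\alpha Kv_n| .$$

By (S8), the maps $z[\tilde v_n]$ are almost surely locally equicontinuous, so they converge locally uniformly to $z[V]$. Every subsequence has a further subsequence of this kind. It remains only to compute $z[V]$.

*One mode.* Put $f=e^{-i\rho kw_1}\psi$. Its real part is even in $w$ and its imaginary part is odd. The mode $\mathrm{Re}[e^{ik\alpha_1}\psi]$ therefore has response

$$r=E(\vartheta)\cos kx_1-iO(\vartheta)\sin kx_1,$$

where

$$E=\int A\,\mathrm{Re}f\,\cos(\nu e_\vartheta\cdot w)\,dw,\qquad O=\int A\,\mathrm{Im}f\,\sin(\nu e_\vartheta\cdot w)\,dw .$$

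Both functions are even in $\vartheta$, so $z$ is a real function of $x_1$. This proves part (b).

*Two perpendicular modes.* We have $E(\vartheta+\pi)=E(\vartheta)$ and $O(\vartheta+\pi)=-O(\vartheta)$. So $E(\vartheta)E(\vartheta-\frac\pi2)$ has period $\pi/2$ and does not contribute to $z$, while $O(\vartheta)O(\vartheta-\frac\pi2)$ is odd. Expanding $|r|^2$ gives (7), where, up to a common positive factor,

$$a_1=\int\cos2\vartheta\,(O^2-E^2)\frac{d\vartheta}{2\pi},\qquad a_2=\int\sin2\vartheta\;O(\vartheta)\,O(\vartheta-\tfrac\pi2)\frac{d\vartheta}{2\pi}.$$

On the axis $\rho=0$ these equal $a_1=a_2=\nu^2e^{-\nu^2}/4$. On the axis $b=0$, put $s=\nu\rho k$ and $N=e^{-\nu^2/2}/\sqrt{1-q^2}$. Then (S2) gives

$$E=N\,[1-q^2\cosh(s\cos\vartheta)],\qquad O=Nq^2\sinh(s\cos\vartheta),$$

and so

$$a_1=2N^2q^2\,\mathcal I_2(s),\qquad a_2=N^2q^4\,\mathcal I_2(\sqrt2\,s),$$

where $\mathcal I_2$ is the modified Bessel function. Both coefficients are positive on $\Gamma$, and by continuity near it.

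Finally,

$$z_\square=\frac{a_1}2(\cos2kx_2-\cos2kx_1)+ia_2\big[\cos k(x_1-x_2)-\cos k(x_1+x_2)\big].$$

This has power $a_1^2/4$ at wavenumber $2k$ and power $a_2^2$ at wavenumber $\sqrt2\,k$, which proves part (a). ∎
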